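# Rigidity of Locally Adaptive Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated workers often run an adaptive optimizer on their own gradients and combine the results by averaging. Counter-examples show that particular optimizers then fail on heterogeneous data, and the usual remedy is to share the adaptive learning rates. Could a better local optimizer, or a better server, make sharing unnecessary? We answer this for all deterministic local optimizers with bounded updates, allowing arbitrary state and no continuity. For each one we determine, within a factor of four, the best worst-case gradient norm that any server can reach from the averaged updates. This error floor is zero if and only if the optimizer is SGD with a fixed preconditioner and error feedback. The characterization is stable: in dimension $d$, an optimizer at distance $\lambda$ from linearity has floor $\Omega(\lambda/\log d)$, and the logarithm is necessary. We also show that the least floor compatible with coordinate-wise adaptivity of exponent $p$ is $\Theta(pG)$, where $G$ bounds the gradients.

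## Introduction

In cross-silo federated learning (FL), $N$ workers that keep state between rounds solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$

where the $f_i$ are smooth and may be non-convex and different. The simplest adaptive method runs an optimizer such as Adam on each worker and periodically averages the models.

Wu et al. (2023), following Chen, Li, and Li (2020), show with three workers that one such method diverges for all tuning parameters. They conclude that adaptive learning rates should be shared, and build their algorithm FAFED on this principle. However, a counter-example excludes only one optimizer under one server rule. Nonlinearity alone cannot be the obstruction, since sign and top-$k$ updates converge once error feedback is added. We therefore ask which local optimizers can be federated at all, and how much accuracy the others lose.

**Contributions**

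- We attach a convex set to every local optimizer and show that it determines the best accuracy over all servers within a factor of four. It determines the accuracy of plain averaging with small steps exactly.
- We prove that exact convergence is possible only for SGD with a fixed preconditioner and error feedback, and that it is possible for every such optimizer.
- We prove a quantitative version with sharp dependence on the dimension, and find the optimal trade-off between coordinate-wise adaptivity and accuracy, up to constants.

| Reference | Local optimizer | Server | Conclusion |
|---|---|---|---|
| Chen, Li, and Li (2020) | AMSGrad | averaging | divergent example |
| Wu et al. (2023) | RMSProp type | averaging | divergent example |
| Sun and Tao (2026) | diagonal preconditioners | averaging | formula for the bias |
| This work | any | any | necessary and sufficient condition, tight floor |

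*Table 1: Results on the failure of unshared adaptivity.*

## Related Works

### Federated Learning

FedAvg (McMahan et al. 2017) averages local SGD iterates. FedOpt (Reddi et al. 2021) and DiLoCo (Douillard et al. 2023) pass the averaged update through a server optimizer. Wang et al. (2020) show that unequal local progress changes the objective being solved. Error feedback (Seide et al. 2014; Karimireddy et al. 2019) is known to repair biased compression. Our rigidity theorem is a converse to that fact.

### Adaptive Methods

Wang et al. (2021) identify a non-vanishing solution bias for local adaptive optimizers and propose corrections. Sun and Tao (2026) express the bias as a covariance between preconditioners and gradients. Belilovsky et al. (2026) study the gap between transforming and averaging, and Liu (2026) controls it by mixing local and shared preconditioners. We know of no earlier characterization that covers all local optimizers or all servers.

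### Aggregation and Stability

Several of our ideas come from other fields. That exact aggregation forces affine behavior goes back to Gorman (1953). Our convex set is a rotation set (Misiurewicz and Ziemian 1989), and the passage from periodic inputs to a bounded buffer follows Livšic (1972). The duality behind Theorem 7 is that of optimal recovery (Bakhvalov 1971).

The stability proof combines the dyadic estimate of Enflo, Lindenstrauss, and Pisier (1975), the Gaussian argument of Maurey (1974), and a use of the Borsuk–Ulam theorem in the manner of Krein, Krasnoselskii, and Milman (1948). The extremal example is a partially adaptive rule (Chen et al. 2020), and its logarithm is the phenomenon found by Kalton and Peck (1979).

## Preliminaries

**Notations**: $\|\cdot\|$ is the Euclidean norm, $\mathbb B=\{g\in\mathbb R^d:\|g\|\le G\}$, and $\mathcal R^\alpha$ is the closed $\alpha$-neighborhood of a set $\mathcal R$. The Huber function $h$ has $h(0)=0$, and $\nabla h(x)$ is the projection of $Lx$ onto $\mathbb B$. It is convex and $L$-smooth, and $\inf_x[h(x)+\langle\gamma,x\rangle]=-\|\gamma\|^2/(2L)$ for $\gamma\in\mathbb B$. All maps are measurable.

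At step $t$, worker $i$ receives a possibly random loss $F_{t,i}$.

**Assumption 1.** Each $F_{t,i}$ is $L$-smooth and has all its gradients in $\mathbb B$.

**Assumption 2.** The tuples $(F_{t,1},\dots,F_{t,N})$ are independent over $t$, and $\frac1N\sum_i\mathbb E\nabla F_{t,i}=\nabla f$ for every $t$.

Thus the pooled mini-batch is unbiased, while a worker's own data may change over time. We call the data *stationary* if the workers independently draw i.i.d. losses from fixed distributions, as in Wu et al. (2023). Theorem 6 treats that smaller class separately.

**Assumption 3.** $f(0)-\inf f\le\Delta$, where $\Delta\ge G^2/L$.

**Definition 1.** A *local optimizer* is a nonempty state set with a map $(s_t,u_t)=U(s_{t-1},g_t)$, where $g_t\in\mathbb B$, $u_t\in\mathbb R^d$, and $\|u_t\|\le M$ for some constant $M>0$. A *run* is a sequence generated from any state by any gradients. The optimizer is *forgetful* if there is $H<\infty$ such that any two runs with the same gradients satisfy $\|\sum_{t\le n}(u_t-u_t')\|\le H$ for all $n$.

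Memoryless rules, momentum, damped Adam and RMSProp, and error feedback with a bounded buffer are forgetful. We assume forgetfulness only where stated.

> **Algorithm 1: Local optimizer with an arbitrary server**
>
> **Input:** $U$, and a server rule with $R$ rounds, $q$ local steps and tolerance $\tau>0$.
>
> For $r=1,\dots,R$:
> 1. The server chooses a model $x_r$ (with $x_1=0$) and a step size $\eta_r\ge0$, using $w_1,\dots,w_{r-1}$ and its own random coins.
> 2. Worker $i$ sets $y=x_r$. At each of the $q$ steps $t$ of the round, it computes $(s_i,u_{t,i})\leftarrow U(s_i,\nabla F_{t,i}(y))$ and $y\leftarrow y-\eta_ru_{t,i}$.
> 3. The server receives a vector $w_r$ within distance $\tau$ of the round's average update $\frac1{Nq}\sum_{t,i}u_{t,i}$.
>
> **Output:** any point $\hat x$ chosen by the server.

*Plain averaging* is the rule $x_{r+1}=x_r-q\eta_rw_r$.

**Definition 2.** The *error floor* of $U$ is

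$$\mathcal E(U)=\inf_{\text{server rules}}\ \sup\ \mathbb E\|\nabla f(\hat x)\|.$$

The supremum is over $N$, problems satisfying Assumptions 1–3, initial optimizer states, and rounding errors in step 3 that do not depend on future data. The rule may depend on $U,d,G,L,\Delta$.

The designer may take $\tau$ arbitrarily small. It prevents information from being hidden in ever lower digits. Unknown initial states express that the states are private and persistent. Theorems 1 and 5 give lower bounds without these two conventions.

## Rigidity of Locally Adaptive Federated Learning

### Failure of Local Adaptivity under Every Server

A worker with a linear loss sees the same gradients wherever the server sends it. This observation already rules out repairs of the usual optimizers.

**Theorem 1.** *Let $d=1$, $N=3$ and $\tau=0$. Let the workers use exact gradients and the usual zero initialization. For every server rule there is a problem with convex losses on which:*

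1. *$\mathbb E|f'(\hat x)|\ge G/4$, if $U$ is the naive rule of Wu et al. (2023, Algorithm 1), or undamped AdaGrad or AMSGrad;*
2. *$\mathbb E|f'(\hat x)|\ge G^2/(6G+12\rho)$, if $U$ is bias-corrected Adam with damping $\rho>0$.*

*Proof.* On a constant gradient $g$, these optimizers output $u_t=c_t\phi(g)$ with $c_t$ independent of $g$. Here $\phi(g)=\operatorname{sign}(g)$ in case 1 and $\phi(g)=g/(|g|+\rho)$ in case 2.

Compare the problems with local losses $(ax,bx,h)$ and $(a'x,b'x,h)$. Suppose that $\phi(a)+\phi(b)=\phi(a')+\phi(b')$. The first two workers then contribute the same total update in both problems. By induction over rounds, the server and the third worker behave identically. The derivatives of the two objectives differ everywhere by $(a+b-a'-b')/3$, so one of the two errors is at least $|a+b-a'-b'|/6$.

In case 1, take $(a,b)=(G,-G/4)$ and $(a',b')=(G/4,-G)$. In case 2, take $(a,b)=(G,0)$ and $a'=b'=G\rho/(G+2\rho)$. Each pair sums to at most $G$ in absolute value, so Assumption 3 holds. ∎

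### A Near-Optimal Server for Every Local Optimizer

To treat every optimizer at once, we record which average updates can accompany which average gradients. Define the *response set*

$$\mathcal R=\bigcap_{n\ge1}\mathcal R_n,\qquad \mathcal R_n=\overline{\operatorname{conv}}\Big\{\frac1n\sum_{t=1}^n(g_t,u_t):\text{ runs of length }n\Big\},$$

and the *ambiguity*

$$\delta(U)=\max\{\|\gamma-\gamma'\|:(\gamma,w),(\gamma',w)\in\mathcal R\}.$$

Our server descends along the shortest gradient that could explain what it received.

> **Algorithm 2: Decoding server**
>
> **Input:** $\epsilon,\alpha>0$. After receiving $w_r$:
> 1. Form the convex set $C_r=\{\gamma:(\gamma,w_r)\in\mathcal R^\alpha\}$.
> 2. If $C_r$ is empty, or its shortest vector $m_r$ has $\|m_r\|\le\epsilon$, or $r=R$, output $x_r$.
> 3. Otherwise set $x_{r+1}=x_r-m_r/L$.

**Theorem 2.** *Every local optimizer satisfies*

$$\delta(U)/4\le\mathcal E(U)\le\delta(U).$$

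*With suitable $\alpha,q,\eta_r,\tau$, Algorithm 2 reaches error $\delta(U)+3\epsilon$ in $R=\lfloor2L\Delta/\epsilon^2\rfloor+1$ rounds. The lower bound already holds for deterministic convex losses.*

### Characterization of the Convergent Optimizers

**Definition 3.** $U$ is *SGD with error feedback* if there are an invertible matrix $P$ and a vector $c$ such that every run satisfies

$$u_t=Pg_t+c+e_{t-1}-e_t,\qquad e_0=0,\tag{2}$$

with $\|e_n\|=o(n)$ uniformly over runs.

Such an optimizer may delay, smooth or compress the step $Pg_t+c$, but it must carry the remainder in the buffer $e_t$. The offset $c$ is a known constant that the server can subtract.

**Theorem 3 (Rigidity).** *$\mathcal E(U)=0$ if and only if $U$ is SGD with error feedback. If such a $U$ is forgetful, then $\|e_n\|\le H$ on every run.*

**Remark 1.** (Adaptivity) The matrix $P$ depends on neither the state nor the data. Suppose that $U$ is forgetful and $c=0$, and use plain averaging with step size $\eta$. With bars denoting averages over workers, $z_t=\bar x_t-\eta\bar e_{t-1}$ obeys $z_{t+1}=z_t-\eta P\bar g_t$. The model therefore stays within $\eta H$ of a sequence that takes non-adaptive steps.

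Practitioners need only a small floor, so we next ask whether a small floor forces approximate linearity. Define the *nonlinearity*

$$\lambda(U)=\inf_{D\in\mathbb R^{d\times d},\,b\in\mathbb R^d}\ \max_{(\gamma,w)\in\mathcal R}\|\gamma-Dw-b\|.$$

Call $U$ *symmetric* if $\mathcal R$ is invariant under applying a signed permutation to both components. Say that $U$ has *adaptivity exponent* $p\in[0,1]$ if, for some $a>0$, the set $\mathcal R$ contains $(g,ag)$ for $g=(G,0,\dots,0)$ and $(g,d^{p/2}ag)$ for $g=(G,\dots,G)/\sqrt d$. SGD has $p=0$, and undamped Adam has $p=1$.

**Theorem 4 (Sharp stability).**

1. *Every local optimizer satisfies*
$$\frac{\lambda(U)}{120\log_2(2d)}\le\mathcal E(U)\le2\lambda(U).$$
2. *If $d\ge2$ is a power of two, every symmetric optimizer with exponent $p$ has $\mathcal E(U)\ge pG/60$.*
3. *The rule $u_j=\operatorname{sign}(g_j)|g_j|^{1-p}$ is symmetric, has exponent $p$, and has $\mathcal E(U)\le5pG$. For $d\ge4$ and $p=2/\log_2d$, it has $\lambda(U)\ge G/3$.*

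Part 3 shows that the lower bounds in parts 1 and 2 are both sharp up to constants.

**Remark 2.** (Data heterogeneity) Problems with $G=\zeta/2$ have gradient dissimilarity at most $\zeta$. Tolerating heterogeneity $\zeta$ therefore forces (2) on gradients of norm at most $\zeta/2$. On that ball, accuracy $\epsilon$ permits an exponent of only $O(\epsilon/\zeta)$.

For plain averaging the floor can be found exactly. Put

$$\chi(U)=\max\{\|\gamma\|:(\gamma,w)\in\mathcal R,\ \langle\gamma,w\rangle\le0\}.$$

**Theorem 5 (Plain averaging).** *Consider plain averaging with $\tau=0$ and prescribed step sizes satisfying $q\eta_r\le G/(4LM)$. Then*

$$\inf_{R,q,(\eta_r)}\ \sup\ \mathbb E\min_{r\le R}\|\nabla f(x_r)\|=\chi(U).$$

*This value is zero if and only if $U$ is SGD with error feedback with $c=0$ and $P+P^\top\succ0$. For forgetful $U$, the lower bound also holds from any prescribed common initial state, provided the step sizes are non-increasing and $\eta_1H\le G/(8L)$.*

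### Stationary Data and Shared Statistics

Let $U$ be forgetful. If its gradients are i.i.d. with law $\mu$, then $\Phi(\mu)=\lim_n\frac1n\mathbb E\sum_{t\le n}u_t$ exists, as we show in the proof. Let $\mathcal R^{\rm iid}$ be the closed convex hull of the pairs $(\int g\,d\mu,\Phi(\mu))$.

**Theorem 6.** *Let $U$ be forgetful, and restrict Definition 2 to stationary data. The bounds on $\mathcal E(U)$ in Theorems 2 and 4 hold with $\mathcal R^{\rm iid}$ in place of $\mathcal R$. The floor is zero if and only if, for some invertible $P$ and some $c$, the buffer defined by (2) satisfies $\|\mathbb Ee_n\|\le H$ for every $n$, initial state and i.i.d. gradient stream.*

Finally, some linearity is necessary even when the workers share arbitrary statistics. Consider a deterministic algorithm, the same for all $N$, whose workers run a common program. Each worker has private memory and full access to its own $f_i$ and to the server's broadcasts. In each of $R$ rounds it sends a vector in $\mathbb R^k$, and the server receives the mean up to $\tau>0$.

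**Theorem 7.** *Suppose such an algorithm outputs $\hat x$ with $\|\nabla f(\hat x)\|\le\epsilon$ for every $N$ and all $f_1,\dots,f_N$ in some class of differentiable functions. Run it without rounding on any such problem, and let $\mathbf m_i\in\mathbb R^{kR}$ collect the messages of worker $i$. For every unit vector $v$ there is one affine function $\ell$ with*

$$\frac1N\sum_{i=1}^N\big|\langle v,\nabla f_i(\hat x)\rangle-\ell(\mathbf m_i)\big|\le\epsilon.$$

**Remark 3.** (Sharing) This is a real restriction when $N\gg kR$. A shared preconditioner $A$ is compatible with it, because $u=A^{-1}g$ is decoded by the same linear map for all workers, however $A$ was computed. Private preconditioners in general admit no common decoder.

## Conclusion

Among deterministic optimizers that see only their own gradients, exact convergence from averaged updates characterizes SGD with error feedback. Every other such optimizer has a positive error floor, which we determined within a factor of four. This turns the sharing principle of Wu et al. (2023) into a necessary condition. The floors are worst-case statements and are consistent with the success of local adaptivity on similar data. Randomized local optimizers, and a full characterization for workers that read shared statistics, remain open.

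## Basic Lemmas

**Lemma 1.** *The set $\mathcal R$ is compact and convex, and its first projection is $\mathbb B$. Moreover, $\omega(n):=\max_{z\in\mathcal R_n}\operatorname{dist}(z,\mathcal R)\to0$.*

*Proof.* Cut a run of length $n\ge m$ into runs of length $m$ and a remainder. This shows that every point of $\mathcal R_n$ is within $2(G+M)m/n$ of $\mathcal R_m$. Hence every limit point of a sequence $z_n\in\mathcal R_n$ lies in all the $\mathcal R_m$, and boundedness gives $\omega(n)\to0$. Applying this to runs with constant gradient $\gamma\in\mathbb B$ gives a point $(\gamma,w)\in\mathcal R$. ∎

**Lemma 2.** *If $\omega(q)$, $\tau$ and $LMq\eta_r$ are at most $\alpha/4$, then $(\nabla f(x_r),w_r)\in\mathcal R^\alpha$ with probability at least $1-16G^2/(q\alpha^2)$.*

*Proof.* The average gradient–update pair of round $r$ lies in $\mathcal R_q$, so it is within $\alpha/4$ of $\mathcal R$. Replacing its second component by $w_r$ costs at most $\alpha/4$. Local iterates are within $Mq\eta_r$ of $x_r$, so evaluating all gradients at $x_r$ costs at most another $\alpha/4$. Given the past, the first component is now a mean of $q$ independent vectors in $\mathbb B$, each with expectation $\nabla f(x_r)$. Apply Chebyshev's inequality at distance $\alpha/4$. ∎

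**Lemma 3.** *Let $(\gamma,w)\in\mathcal R$, $T\ge1$, and $\theta=1/k$ for an integer $k\ge2$. There is a finite group of workers, with initial states and deterministic linear losses, such that at every step $t\le T$ its average gradient is exactly $(1-\theta)\gamma$ and its average update is within $\theta(G+2M)$ of $w$.*

*Proof.* Choose $n$ with $2T(G+M)/n\le\theta G/2$. Since $(\gamma,w)\in\mathcal R_n$, there are finitely many runs of length $n$, possibly repeated, whose overall average is within $\theta G/2$ of $(\gamma,w)$. Extend each run by $T$ zero gradients.

For each run and each $j\in\{0,\dots,n-1\}$, create a worker that starts in state $s_j$ and receives the loss $\langle g_{j+t},x\rangle$ at step $t$. The average pair $(\bar g_t,\bar u_t)$ of these workers is the average of the runs over positions $t,\dots,t+n-1$. It is therefore within $\theta G$ of $(\gamma,w)$.

Take $k-1$ copies of this group. Add one group of the same size whose workers all receive the gradient $(k-1)(\gamma-\bar g_t)\in\mathbb B$. The overall average gradient is $(1-\theta)\gamma$, and the added group moves the average update by at most $2\theta M$. ∎

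The next two lemmas use only that $\mathcal R\subset\mathbb R^d\times\mathbb R^d$ is compact and convex with first projection $\mathbb B$. Rescale so that $G=1$, and put

$$K=\tfrac12(\mathcal R-\mathcal R),\qquad\theta=\delta/2.$$

The set $K$ is compact, convex and centrally symmetric, and its first projection is the unit ball. If $(\gamma,0)\in K$, then $\|\gamma\|\le\theta$.

Let $Y\subseteq\mathbb R^d$ be the span of the second projection of $K$, and let $|\cdot|$ be the norm on $Y$ having that projection as its unit ball. Let $\Psi(w)$ be the shortest $\gamma$ with $(\gamma,w)\in|w|K$. This Borel map satisfies $\Psi(sw)=s\Psi(w)$ for real $s$, and $\|\Psi(w)\|\le|w|$. Also,

$$(\gamma,w)\in rK\quad\Longrightarrow\quad\|\gamma-\Psi(w)\|\le2\theta r,\tag{3}$$

because $|w|\le r$ and hence $(\gamma-\Psi(w),0)\in2rK$.

**Lemma 4.** *Let $0<\theta\le1/20$ and $\kappa=(1+3\theta)/(1-3\theta)\le e^{7.1\theta}$. Let $y,y'$ be independent symmetric random vectors in $Y$, and put $\sigma^2=\mathbb E|y|^2+\mathbb E|y'|^2<\infty$. Then*

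$$\mathbb E\|\Psi(y+y')-\Psi(y)-\Psi(y')\|^2\le9\theta^2\sigma^2,\qquad\mathbb E|y+y'|^2\le\kappa^2\sigma^2.$$

*Proof.* We first prove

$$\|\Psi(w)\|\ge(1-3\theta)|w|\qquad(w\in Y).\tag{4}$$

Take a centrally symmetric polytope lying between the Euclidean balls of radii $1/(1+\theta)$ and $1$, with a centrally symmetric triangulation of its boundary. For its vertices $v$, choose $\Lambda(v)=-\Lambda(-v)$ with $(v,\Lambda(v))\in K$. Extend $\Lambda$ linearly on the cone over each simplex. The resulting map $\Lambda:\mathbb R^d\to Y$ is continuous, odd and positively homogeneous, and

$$(\gamma,\Lambda(\gamma))\in(1+\theta)\|\gamma\|K.$$

Fix $w\in Y$. By the Borsuk–Ulam theorem, the odd continuous map $(\gamma,s)\mapsto\Lambda(\gamma)-sw$ from the unit sphere of $\mathbb R^{d+1}$ to $\mathbb R^d$ has a zero. At this zero $s\ne0$, since otherwise $\|\gamma\|=1$ and $(\gamma,0)\in(1+\theta)K$, which would give $1\le\theta(1+\theta)$.

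Rescaling, we obtain $\gamma$ with $\Lambda(\gamma)=w$. Then $|w|\le(1+\theta)\|\gamma\|$, and (3) gives $\|\Psi(w)\|\ge(1-2\theta(1+\theta))\|\gamma\|$. These imply (4).

Now $(\Psi(y)+\Psi(y'),y+y')\in(|y|+|y'|)K$. By (3), the first expectation in the lemma is at most $4\theta^2\mathbb E(|y|+|y'|)^2\le8\theta^2\sigma^2$. The vectors $\Psi(y)$ and $\Psi(y')$ are independent with mean zero, so $\mathbb E\|\Psi(y)+\Psi(y')\|^2\le\sigma^2$. The triangle inequality in $L^2$ and (4) give the second bound. ∎

**Lemma 5.** $\lambda\le30\,\delta\log_2(2d)$.

*Proof.* If $\delta=0$, then $\gamma$ is a function of $w$ on $\mathcal R$. A function with a convex graph is affine, so $\lambda=0$. Assume $\delta>0$, and let $k=\lceil\log_2(4d^2)\rceil$, so that $2\le k\le3\log_2(2d)$. We claim that

$$\inf_D\max_{(\gamma,w)\in K}\|\gamma-Dw\|\le10\theta k.\tag{5}$$

This suffices. Fix $z_0\in\mathcal R$ and apply (5) to $(z-z_0)/2$ for $z\in\mathcal R$, which gives $\lambda\le20\theta k=10\delta k$.

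If $\theta k>1/10$, then $D=0$ proves (5). Assume $\theta k\le1/10$, so that Lemma 4 applies.

*Step 1: reduction to a Gaussian vector.* For a distribution on $K$, the quantity $\mathbb E\|\gamma-Dw\|^2$ is convex in $D$ and linear in the second-moment matrix of $(\gamma,w)$. These matrices form a compact convex set of dimension at most $d(2d+1)<2^k$. By Sion's minimax theorem and Carathéodory's theorem, it suffices to show

$$\min_D\sum_{i=1}^{2^k}p_i\|\gamma_i-Dw_i\|^2\le(10\theta k)^2\tag{6}$$

for all points $(\gamma_i,w_i)\in K$ and all probability vectors $(p_i)$.

Let $Z_i$ be independent standard normal variables, and put $(\Gamma,W)=\sum_i\sqrt{p_i}Z_i(\gamma_i,w_i)$. The left side of (6) equals $\min_D\mathbb E\|\Gamma-DW\|^2$. Since $\mathbb E[\Gamma\mid W]$ is linear in $W$, this is at most $\mathbb E\|\Gamma-\Psi(W)\|^2$.

*Step 2: summation along a binary tree.* Place $y_i=\sqrt{p_i}Z_iw_i$ at the leaves of a binary tree of height $k$, and at each internal node place the sum of its children. We have $\sum_i\mathbb E|y_i|^2\le1$. By Lemma 4, the sum of $\mathbb E|y|^2$ over the nodes at height $j$ is at most $\kappa^{2j}$.

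Call $\Psi(y+y')-\Psi(y)-\Psi(y')$ the defect of a node with children $y,y'$. The sum of all defects is $\Psi(W)-\sum_i\Psi(y_i)$. At height $j$, the defects are independent with mean zero, so their sum has $L^2$ norm at most $3\theta\kappa^{j-1}$. Finally,

$$\Gamma-\sum_i\Psi(y_i)=\sum_i\sqrt{p_i}Z_i\big(\gamma_i-\Psi(w_i)\big)$$

has $L^2$ norm at most $2\theta$ by (3). Since $\kappa^k\le e^{0.71}<2.1$,

$$\big(\mathbb E\|\Gamma-\Psi(W)\|^2\big)^{1/2}\le2\theta+3\theta k\kappa^k\le10\theta k.\qquad∎$$

## Proofs of the Theorems

### Proof of Theorem 2

*Upper bound.* By compactness, there is $\alpha>0$ such that every set $\{\gamma:(\gamma,w)\in\mathcal R^\alpha\}$ has diameter at most $\delta+\epsilon$. Choose $q$ with $\omega(q)\le\alpha/4$ and $16RG^2/(q\alpha^2)\le\epsilon/G$. Put $\tau=\alpha/4$ and $\eta_r=\alpha/(4LMq)$. By Lemma 2, with probability at least $1-\epsilon/G$ we have $\nabla f(x_r)\in C_r$ in every round.

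On this event, $\langle\nabla f(x_r),m_r\rangle\ge\|m_r\|^2$, because $m_r$ is the projection of zero onto $C_r$. Smoothness gives

$$f(x_r-m_r/L)\le f(x_r)-\|m_r\|^2/(2L).$$

Hence $\|m_r\|\le\epsilon$ in one of the first $R$ rounds, and then $\|\nabla f(x_r)\|\le\delta+2\epsilon$. The complementary event contributes at most $\epsilon$ to the expected error.

*Lower bound.* Fix a server rule and points $(\gamma,w),(\gamma',w)\in\mathcal R$ with $\|\gamma-\gamma'\|=\delta$. Apply Lemma 3 to both, with $T=Rq$ and $\theta(G+2M)\le\tau$. Replicate the two groups to a common size. Add to each group equally many workers with loss $h$, all in one fixed initial state. The two objectives are

$$\tfrac12\big(h(x)+(1-\theta)\langle\gamma,x\rangle\big)\quad\text{and}\quad\tfrac12\big(h(x)+(1-\theta)\langle\gamma',x\rangle\big),$$

and both problems satisfy Assumptions 1–3.

In each problem, choose the rounding errors so that the linear workers contribute exactly $w/2$ to $w_r$. With the same server coins, induction shows that the two executions have the same broadcasts, received vectors and output. The two gradients differ everywhere by a vector of norm $(1-\theta)\delta/2$. One expected error is therefore at least $(1-\theta)\delta/4$. Let $\theta\to0$. ∎

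### Proof of Theorem 3

If $\mathcal E(U)=0$, then $\delta=0$ by Theorem 2. As in Lemma 5, $\gamma=Dw+b$ on $\mathcal R$. Since $\gamma$ ranges over $\mathbb B$, the square matrix $D$ is invertible. Thus $w=P\gamma+c$ on $\mathcal R$, with $P=D^{-1}$ and $c=-Pb$. Define $e_n=\sum_{t\le n}(Pg_t+c-u_t)$. Then (2) holds, and

$$\|e_n\|\le(1+\|P\|)\,n\,\omega(n)=o(n).$$

Conversely, Definition 3 implies $w=P\gamma+c$ on $\mathcal R$. Hence $\delta=0$ and $\mathcal E(U)=0$.

Suppose also that $U$ is forgetful. Extend a run of length $n$ to length $kn$ by repeating its gradients. Each repetition adds to the buffer a vector within $H$ of $e_n$. Therefore $k\|e_n\|\le\|e_{kn}\|+kH$. Divide by $k$ and let $k\to\infty$. ∎

### Proof of Theorem 4

*Part 1.* The triangle inequality gives $\delta\le2\lambda$. Combine this with Theorem 2 and Lemma 5.

*Part 2.* Normalize $G=1$ and use the notation preceding Lemma 4. Since $\mathcal E(U)\ge\theta/2$, it suffices to prove $\theta\ge p/30$. This is immediate if $\theta>1/20$. If $\theta=0$, then Theorem 3 and symmetry show that $w$ is a fixed scalar multiple of $\gamma$ on $\mathcal R$, so $p=0$. Otherwise Lemma 4 applies.

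Symmetry gives $K=\mathcal R$ and $Y=\mathbb R^d$, and makes $|\cdot|$ invariant under signed permutations. Write $d=2^k$, and let $\mathbf 1_m$ have $m$ leading ones and zeros elsewhere. Apply Lemma 4 to $\mathbf 1_{2m}$ and $2\mathbf 1_m-\mathbf 1_{2m}$, multiplied by independent random signs. Their sum is always a signed permutation of $2\mathbf 1_m$, so

$$2|\mathbf 1_m|\le\kappa\sqrt2\,|\mathbf 1_{2m}|.$$

Iterating gives $\sqrt d\,|\mathbf 1_1|\le\kappa^k|\mathbf 1_d|$.

By the definition of the exponent, $d^{p/2}a|\mathbf 1_d|/\sqrt d\le1$. By (3), $a|\mathbf 1_1|\ge\|\Psi(a\mathbf 1_1)\|\ge1-2\theta$. Consequently,

$$2^{kp/2}\le\frac{\kappa^k}{1-2\theta}\le e^{9.3\theta k},$$

which gives $\theta\ge p/30$.

*Part 3.* Symmetry and the exponent are immediate. Write $\phi(y)=\operatorname{sign}(y)|y|^{1-p}$, applied coordinate-wise. The rule is memoryless, so $\mathcal R$ consists of the pairs $(\mathbb Eg,\mathbb E\phi(g))$ for random $g\in\mathbb B$. If $p>1/2$, then $\delta\le2G\le5pG$. For $p\le1/2$, we have

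$$|z-z^{1-p}|\le p(1+z^2)\qquad(z\ge0).$$

Indeed, the left side is at most $p\sqrt z\ln(1/z)$ for $0<z\le1$, and at most $pz\ln z$ for $z\ge1$. It follows that $|y-s^p\phi(y)|\le p(s+y^2/s)$ for every $s>0$.

Suppose $\mathbb E\phi(g)=\mathbb E\phi(g')$. Apply the last inequality to coordinate $j$ of both vectors, with $s_j^2=\mathbb Eg_j^2+\mathbb E(g_j')^2$. It gives $|\mathbb Eg_j-\mathbb Eg_j'|\le3ps_j$, which is also true when $s_j=0$. Since $\sum_js_j^2\le2G^2$, we get $\mathcal E(U)\le\delta\le5pG$.

To bound $\lambda$, average any decoder $(D,b)$ over the signed permutations. This does not increase its error, and yields $D=sI$ and $b=0$. When $d^{p/2}=2$, the errors at the two gradients that define the exponent are $G|1-s|$ and $G|1-2s|$. One of them is at least $G/3$. ∎

### Proof of Theorem 5

*Upper bound.* Fix $\epsilon>0$. By compactness, there are $\alpha,\beta>0$ such that $\langle\gamma,w\rangle\ge\beta$ whenever $(\gamma,w)\in\mathcal R^\alpha$ and $\|\gamma\|\ge\chi+\epsilon$. Take a constant step size with

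$$q\eta=s:=\min\Big\{\frac{\alpha}{4LM},\frac{G}{4LM},\frac{\beta}{LM^2}\Big\},\qquad R=\Big\lfloor\frac{2\Delta}{s\beta}\Big\rfloor+1.$$

For large $q$, the event of Lemma 2 holds in all rounds with probability at least $1-\epsilon/G$. On that event, each round with $\|\nabla f(x_r)\|\ge\chi+\epsilon$ lowers $f$ by at least $s\beta-Ls^2M^2/2\ge s\beta/2$. This cannot happen $R$ times, so the expected minimum is at most $\chi+2\epsilon$.

*Lower bound.* Let $(\gamma,w)$ attain $\chi>0$, and put $v=\gamma/\chi$. Define $\psi$ by $\psi(0)=0$, with $\psi'=1$ on $[-G/(2L),\infty)$, $\psi'=0$ on $(-\infty,-3G/(2L)]$, and $\psi'$ linear in between. Take the group of Lemma 3 with $T=Rq$, and replace each loss $\langle g,x\rangle$ by

$$\langle g,x\rangle+\langle g,v\rangle\big(\psi(\langle v,x\rangle)-\langle v,x\rangle\big).$$

These losses satisfy Assumption 1. At each step their average is $f(x)=(1-\theta)\chi\,\psi(\langle v,x\rangle)$, whose initial gap is at most $G^2/L$. In the half-space $\langle v,x\rangle\ge-G/(2L)$, they equal the original linear losses.

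While all iterates remain in this half-space, $\langle v,w\rangle\le0$ gives

$$\langle v,x_r\rangle\ge-\theta(G+2M)\,q\sum_{j\le R}\eta_j\ge-\frac{G}{8L}$$

for small $\theta$. Local iterates are within $G/(4L)$ of $x_r$. By induction, no iterate leaves the half-space, and $\|\nabla f(x_r)\|=(1-\theta)\chi$ for all $r$. Let $\theta\to0$.

If $U$ is forgetful and the step sizes are non-increasing, summation by parts shows that changing the initial states moves $x_r$ by at most $\eta_1H\le G/(8L)$. The same induction applies.

*The zero case.* Suppose $\chi=0$. If $(0,w)\in\mathcal R$ with $w\ne0$, mix this point with a small weight of a point whose first component is $-Gw/\|w\|$. The mixture has a negative inner product between its components, a contradiction. Hence $(0,w)\in\mathcal R$ implies $w=0$.

Given $(\gamma,w),(\gamma,w')\in\mathcal R$, choose $(-\gamma,w'')\in\mathcal R$. Taking midpoints gives $w=-w''=w'$. Thus $\mathcal R$ is a convex graph over $\mathbb B$ through the origin, so $w=P\gamma$. The condition $\chi=0$ says that $P+P^\top\succ0$. The buffer is constructed as in Theorem 3. The converse is immediate. ∎

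### Proof of Theorem 6

Fix $\mu$, and let $A_n(s)=\mathbb E\sum_{t\le n}u_t$ from state $s$. Forgetfulness gives $\|A_{n+m}(s)-A_n(s)-A_m(s)\|\le H$. Hence $\|A_{nm}(s)/(nm)-A_n(s)/n\|\le H/n$, so $A_n(s)/n$ is Cauchy. Its limit $\Phi(\mu)$ is independent of $s$, and

$$\|A_n(s)-n\Phi(\mu)\|\le H.\tag{7}$$

The set $\mathcal R^{\rm iid}$ is compact and convex with first projection $\mathbb B$, and it equals $\mathcal R$ for memoryless rules. Thus only Lemmas 2 and 3 need replacements.

*Replacement for Lemma 2.* Take $\eta_r=0$ and $q=m^2$. During round $r$, worker $i$ sees i.i.d. gradients with some law $\mu_i$ of mean $\nabla f_i(x_r)$. Split the round into $m$ blocks of length $m$. Restarting each block from a fixed state changes its sum by at most $H$ and makes the block sums independent. By (7),

$$\mathbb E\Big\|\frac1q\sum_tu_{t,i}-\Phi(\mu_i)\Big\|\le\frac{2H}m+\frac M{\sqrt m}.$$

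For $\tau\le\alpha/4$, Markov's inequality shows that $(\nabla f(x_r),w_r)\in(\mathcal R^{\rm iid})^\alpha$ with probability tending to one, uniformly over problems.

*Replacement for Lemma 3.* Approximate $(\gamma,w)\in\mathcal R^{\rm iid}$ by an equally weighted average of finitely many generating pairs. For each of their laws $\mu$, create equally many independent workers with losses $\langle g,x\rangle$, $g\sim\mu$. Initialize each worker by running it on fresh samples for a uniformly random number of steps in $\{0,\dots,n-1\}$. By (7), its expected update at every later step is within $2H/n$ of $\Phi(\mu)$.

Take $n$ and the number of workers large. The group's mean gradient is then within $\theta$ of $\gamma$, and with probability at least $1-\theta$ its first $T$ average updates are within $\theta$ of $w$. The coupling in Theorem 2 succeeds with probability at least $1-2\theta$ and gives $\delta/4$ as $\theta\to0$. Random initial states are permitted because a supremum dominates an average.

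Finally, as in Theorem 3, the ambiguity is zero exactly when $\Phi(\mu)=P\int g\,d\mu+c$ with $P$ invertible. By (7), this is equivalent to the stated bound on $\mathbb Ee_n$. ∎

### Proof of Theorem 7

By linear programming duality, the least mean absolute error over affine $\ell$ equals

$$\max\Big\{\frac1N\sum_i\nu_i\langle v,\nabla f_i(\hat x)\rangle:\ |\nu_i|\le1,\ \sum_i\nu_i=0,\ \sum_i\nu_i\mathbf m_i=0\Big\}.$$

For feasible $\nu$, both weight vectors $(1\pm\nu_i)/N$ are probability vectors and give the original mean messages. Approximate either one by a population containing suitable numbers of copies of the workers. For a close enough approximation, rounding errors of size at most $\tau$ restore the original means. By induction over rounds, every copy sends its original messages, and the output is again $\hat x$.

Applying the guarantee and passing to the limit gives

$$\Big\|\frac1N\sum_i(1\pm\nu_i)\nabla f_i(\hat x)\Big\|\le\epsilon.$$

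Half the difference of these two vectors has norm at most $\epsilon$, which bounds the maximum above. ∎
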